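# A ONE-SIGNED DRIFT OF COMPACT SUPPORT REFLECTS ROUGH FRACTIONAL BROWNIAN MOTION AT LARGE SCALES, WITH APPLICATION TO MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

We study the equation $dX_t=\theta b(X_t)\,dt+dB_t$, $X_0=0$, where $B$ is a fractional Brownian motion with Hurst parameter $H<1/2$, $\theta\ne0$, and $b$ is a nonzero, nonnegative Lipschitz function with compact support. However small $|\theta|$ is, we prove that $X$ almost surely stays within $O(T^{H-\varepsilon})$ of reflected fractional Brownian motion on $[0,T]$. This is false for $H=1/2$. We then show that the observed Fisher information is asymptotic to a constant times a running extremum of the noise. For continuous observations and known $H$, the model is therefore locally asymptotically mixed normal, and the maximum likelihood estimator of $\theta$ is efficient at the rate $T^{H/2}$.

**1. Introduction.** Equations driven by fractional Brownian motion (fBm) are used to model systems with correlated fluctuations, and estimating their drift is a basic statistical problem. Tudor and Viens [23] considered the maximum likelihood estimator (MLE) of $\theta$ in

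$$X_t=\theta\int_0^t b(X_s)\,ds+B_t,\tag{1}$$

extending the linear theory of Kleptsyna and Le Breton [12]. Their aim was to treat nonlinear $b$ without assuming ergodicity, by showing directly that the observed information diverges. Their small-ball condition (C) requires $b$ to grow, and for $H<1/2$ it excludes every bounded $b$.

Later work on nonlinear equations has mostly assumed a dissipative drift. In that setting, local asymptotic normality was proved in [15] for $H>1/2$ and in [5] for $1/4<H<1/2$; other estimators are studied in [9, 21]. For $H=1/2$ there is also a null recurrent theory, with slower rates and mixed normal limits [8, 14]. It rests on Markovian tools such as the Darling–Kac theorem [6].

We consider a drift that acts only in a bounded region. Throughout, **$H<1/2$, $\theta\neq0$, and $b\ge0$ is Lipschitz, compactly supported and not identically zero.** By symmetry we take $\theta>0$. Set

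$$M_t=\max_{0\le s\le t}(-B_s),\qquad R_t=B_t+M_t,$$

so that $R$ is fBm reflected at zero. We obtain three results.

- The drift acts at large scales as a reflecting wall: $\sup_{t\le T}|X_t-R_t|=O(T^{H-\varepsilon})$ almost surely, with $\varepsilon=\varepsilon(H)>0$ (Theorem 1).
- For bounded Lipschitz functionals $F$ of a finite piece of path, $\int_0^TF(X_{t+\cdot})b(X_t)\,dt$ equals a constant times $M_T$, up to $o(T^H)$ in $L^1$ (Theorem 2).
- The model is locally asymptotically mixed normal (LAMN), and $T^{H/2}(\hat\theta_T-\theta)$ converges in law to $\mathcal N/\sqrt{\Gamma M_1}$. Here $\Gamma>0$ is a constant and $\mathcal N$ is an independent standard normal variable (Theorem 3).

Theorem 1 is the main point. The solution can cross the support of $b$, and below the support no force brings it back. For $H=1/2$ the scaling limit is a skew Brownian motion, which visits both half-lines [13, 22]. For $H<1/2$, the process $T^{-H}X_{Tt}$ has a drift close to $T^{1-2H}\theta(\int b)\,\delta_0$. Equations with a Dirac drift of fixed strength are studied in [1, 4], but here the strength diverges, and the problem is not a perturbation of the free one. In particular, one cannot compute under the law of fBm, as is done in Section 4 of [23]: the integral $\int_0^Tb(X_s)\,ds$ has order $T^{1-H}$ when $\theta=0$ and order $T^H$ when $\theta\ne0$. To our knowledge, neither the scaling limit nor the limit law of the MLE has been obtained before for these drifts.

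The proof rests on one observation. Since the accumulated drift is nondecreasing, whether $X$ is in contact with the drift at time $s$ depends only on the part of the past of $B$ that lies above a level just below $B_s$. Given that part, a correlation inequality compares the rest of the path with fBm seen from a record maximum. From a record maximum, a descent lasting a time of order $T$ has probability about $T^{-H}$. There are about $T^H$ contacts, so this bound is exactly critical. The part of the past above $B_s$ then pushes the future upward on a positive fraction of all scales, which gains a power of $T$.

Revealing a path on one side of a level goes back to the Brownian excursion filtration [24]. Monotone comparison of hard-wall measures is classical in statistical mechanics, and hard-wall laws of rough fBm were recently studied by Mönch [18]. We use the persistence theorems of [17, 18], and the link between persistence and increments of the maximum found in [2, 17]. We do not treat drifts that change sign or the value $\theta=0$, and our constants $\varepsilon$ and $\Gamma$ are not explicit.

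Section 2 collects facts on fBm, and Section 3 describes the model and the MLE. The three theorems are proved in Sections 4, 5 and 6. The Appendix contains the proofs of the lemmas of Section 2.

**2. Preliminaries on rough fBm.** Let $B$ be a two-sided fBm with $H<1/2$ and covariance

$$\Sigma(s,t)=\tfrac12\big(|s|^{2H}+|t|^{2H}-|t-s|^{2H}\big).$$

Then $0\le\Sigma(s,t)\le(|s|\wedge|t|)^{2H}$. For $u>0$, the function $h_u=2u^{-2H}\Sigma(\cdot,-u)$ is at least $1$ on $(-\infty,-u]$. We write

$$\alpha=\frac{1-H}H>1,\qquad B^{(t)}=B_{t+\cdot}-B_t,\qquad S_t=\max_{[-t,0]}(-B).$$

Thus $R_t=S_t(B^{(t)})$. Constants $c,C$ may change from line to line, and $c_H,C_H$ depend only on $H$. We use four known facts.

*Monotonicity.* Up to a constant, $\Sigma$ is the Green function of the symmetric $(1+2H)$-stable process killed at zero [7]. Hence the precision matrix of $B$ at finitely many nonzero times has nonpositive off-diagonal entries and nonnegative row sums ([16], Chapter 13). This has two consequences.

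First, the FKG inequality holds, also after fixing some coordinates and restricting others to intervals [11]. Multiplying such a density by a nonincreasing function therefore lowers the law stochastically, and so does lowering the fixed values.

Second, regression coefficients are nonnegative and have sum at most one. For a compact interval $J$ this gives

$$\big|\mathbf E[B_t\mid B|_J]\big|\le\max_J|B|.\tag{2}$$

We apply these facts on finite grids and pass to the limit by path continuity and martingale convergence.

*Prediction.* For $t>0$ we have (see [20])

$$B_t=\mathcal PB(t)+\tilde B_t,\qquad \mathcal Pw(t)=\frac{\cos\pi H}{\pi}\int_0^\infty\frac{(t/v)^{H+1/2}}{t+v}\,w(-v)\,dv.\tag{3}$$

The kernel is positive and has mass one. The process $\tilde B$ is a Riemann–Liouville process independent of $B|_{(-\infty,0]}$, with covariance

$$\tilde\Sigma(t,u)=c_H\int_0^{t\wedge u}\big((t-v)(u-v)\big)^{H-1/2}dv\le C_H(t\wedge u)^{H+1/2}(t\vee u)^{H-1/2}.\tag{4}$$

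*Persistence.* Let $p(t,z)=\mathbf P(S_t\le z)=\mathbf P(M_t\le z)$. By [18] (see also [25]), $t^{1-H}p(t,1)$ has a positive finite limit as $t\to\infty$. By scaling,

$$p(t,z)\sim c_Hz^\alpha t^{H-1}\quad(t\to\infty),\qquad p(t,z)\le C_Hz^\alpha t^{H-1}\quad(t,z>0).\tag{5}$$

For a two-sided interval, Molchan [17] proved

$$\mathbf P\Big(\max_{[-t,t]}B\le1\Big)=t^{-1+o(1)}.\tag{6}$$

*Log-concavity.* For a Cameron–Martin function $h$, let $\xi_h$ be the Gaussian variable with $\mathbf E[\xi_hB_t]=h(t)$. Smooth compactly supported functions vanishing at zero are Cameron–Martin functions. Let $A$ be a convex event of positive probability. Then $\lambda\mapsto\log\mathbf P(B+\lambda h\in A)$ is concave, with derivative $\mathbf E[\xi_h\mid A]$ at zero. Moreover, conditioning on $A$ does not increase the variance of $\xi_h$ [3].

The next three lemmas concern the noise alone.

LEMMA 1. *Let $A=\{B\le g\text{ on }J\}$ have positive probability, where $J$ is a finite union of compact intervals, $g$ is continuous on $J$, and $g(v)\ge-|v|^H$. Then $\mathbf E[B_t^2\mid A]\le C_H|t|^{2H}$ for all $t$. For $u,z>0$,*

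$$\mathbf P\big(B\le g-z\text{ on }J\cap(-\infty,-u]\ \big|\ A\big)\ge\exp\big(-C_Hzu^{-H}-2z^2u^{-2H}\big).\tag{7}$$

LEMMA 2. *Let $J=[-2\ell,2\ell]$ and $\omega=\max_J|B|$. Let $z$ and $Z$ be nonnegative functions of $B|_J$. Then*

$$\mathbf P(S_t\le z\mid B|_J)\le C_H(z+\omega+\ell^H)^\alpha t^{H-1}.\tag{8}$$

*For $\Lambda\ge1$ and $T\ge\ell$,*

$$\sum_{0\le k<T/\ell}\mathbf E\Big[Z(B^{(k\ell)});\ \min_{[k\ell,(k+1)\ell]}R\le\Lambda\ell^H\Big]\le C_H\Lambda^\alpha(T/\ell)^H\|Z\|_{3/2}.\tag{9}$$

*Finally, $N_t^r=\int_0^t1_{\{R_s\le r\}}ds$ satisfies $\|N_t^r\|_2\le C_Hr^\alpha t^H$.*

LEMMA 3. *Fix $\ell>0$. Let $\Psi$ be continuous on $[0,\infty)\times C[0,2\ell]$, with*

$$|\Psi(x,w)|\le C(1+\|w\|_\infty)1_{\{x\le C+\|w\|_\infty\}}.$$

*Then there is a constant $c(\Psi)$ such that*

$$\mathbf E\Big|\sum_{k<n}\Psi(R_{k\ell},B^{(k\ell)})-c(\Psi)M_{n\ell}\Big|=o(n^H).$$

**3. The model and the maximum likelihood estimator.**

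HYPOTHESIS. The function $b$ is Lipschitz, $b\ge0$, $b\not\equiv0$, and $b=0$ outside $(-a,a)$.

Let $W$ be the Brownian motion in the Volterra representation of $(B_t)_{t\ge0}$. The two processes generate the same filtration. With the usual normalizing constant $k_H>0$, put

$$Q_t=k_H\int_0^t(s/t)^{1/2-H}(t-s)^{-1/2-H}b(X_s)\,ds,\qquad I_T=\int_0^TQ_t^2\,dt.\tag{10}$$

The process $W^X=W+\theta\int_0^\cdot Q_s\,ds$ can be computed from $X$ without knowing $\theta$. Since $Q$ is bounded on bounded intervals, Girsanov's theorem [19, 23] gives, for the laws of $X|_{[0,T]}$,

$$\log\frac{dP^T_{\theta+h}}{dP^T_\theta}=h\int_0^TQ\,dW-\frac{h^2}2I_T.\tag{11}$$

On $\{I_T>0\}$ the MLE is

$$\hat\theta_T=\frac1{I_T}\int_0^TQ\,dW^X=\theta+\frac1{I_T}\int_0^TQ\,dW,\tag{12}$$

and we set $\hat\theta_T=0$ otherwise.

Replacing $(X,B,W,b(\cdot))$ by $(-X,-B,-W,b(-\,\cdot))$ changes the sign of $\theta$ and leaves $Q$ unchanged. All results below therefore hold for $\theta<0$ after this substitution. In the proofs we absorb $\theta>0$ into $b$ and take $\theta=1$.

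Let $X^x$ be the solution started at $x$, and let $K^x_t=\int_0^tb(X^x_s)\,ds$. We omit the superscript when $x=0$. The map $x\mapsto X^x_t$ is increasing. On bounded time intervals it is Lipschitz, uniformly in the noise. The process $K^x$ is nondecreasing and grows only while $|X^x|\le a$. It follows that

$$K_t^x\le(M_t-x+a)^+,\qquad R_t+\min_{[0,t]}X\le X_t\le R_t+a,\tag{13}$$

$$K_t-K_s\le2a+\max_{[s,t]}B-\min_{[s,t]}B.\tag{14}$$

**4. Asymptotic reflection.**

THEOREM 1. *Let $H<1/2$. There is $\varepsilon=\varepsilon(H)\in(0,H)$ such that, under the Hypothesis and for every $\theta>0$,*

$$\mathbf P\Big(\sup_{t\le T}|X_t-R_t|>T^{H-\varepsilon}\Big)\le CT^{-\varepsilon},\qquad T\ge1,$$

*where $C=C(H,\theta,b)$. Moreover, $\sup_{t\le T}|X_t-R_t|=O(T^{H-\varepsilon})$ almost surely.*

For the scaling limit alone, the support condition can be relaxed.

COROLLARY 1. *Let $H<1/2$ and $\theta>0$. Let $b\ge0$ be Lipschitz and not identically zero, with $b(x)=o(x^{1-1/H})$ as $x\to+\infty$. Then $T^{-H}\sup_{t\le T}|X_t-R_t|\to0$ almost surely.*

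PROOF. For the lower bound, compare with a compactly supported minorant of $b$ and use Theorem 1. For the upper bound, consider the last time before $t$ at which $X\le y$. This gives $X_t\le R_t+y+T\theta\sup_{x\ge y}b(x)$. Take $y=\eta T^H$, let $T\to\infty$, and then let $\eta\to0$. $\square$

The proof of Theorem 1 uses the reference law

$$\nu=\mathbf P\big(\,\cdot\mid B\le-1\text{ on }[-T,-1]\big).$$

LEMMA 4. *Let $1<s\le T$, $\rho\ge1$ and $V=(B+\rho)^+1_{[-s,-1]}$. Given $V$, the process $(B_t)_{t>0}$ stochastically dominates $(B^\nu_t+\mathcal PV(t)-\rho)_{t>0}$, where $B^\nu$ has law $\nu$.*

PROOF. We first show that, given $V$, the path $B'=B-V+\rho-1$ dominates $B^\nu$ on the negative half-line.

Work on a finite grid with precision matrix $\Pi$. Let $G$ be the set of sites where $V>0$, and condition $B^\nu$ on its values $z_i\le-1$, $i\in G$. On $G$ we have $B'=-1\ge B^\nu$.

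Off $G$, the two log-densities have the same quadratic part. Their linear coefficients at site $j$ are, respectively,

$$(\rho-1)\sum_i\Pi_{ji}-\sum_{i\in G}\Pi_{ji}(V_i-1)\qquad\text{and}\qquad-\sum_{i\in G}\Pi_{ji}z_i.$$

The first is at least the second. Furthermore, $B'$ is constrained to be at most $-1$ on $[-s,-1]$, while $B^\nu$ is so constrained on $[-T,-1]$. The second density is thus the first times a nonincreasing function, and FKG gives the domination.

Refine the grid and use Strassen's theorem to couple the two pasts so that $B'\ge B^\nu$. Use the same independent $\tilde B$ for both futures. By (3),

$$B_t=\mathcal PB'(t)+\mathcal PV(t)-(\rho-1)+\tilde B_t\ge B^\nu_t+\mathcal PV(t)-\rho.\qquad\square$$

LEMMA 5. *There is $c_0=c_0(H)>0$ with the following properties.*

(i) *For all $u>0$, $\nu(B\ge3u^H\text{ on }[u,2u])\ge c_0$.*

(ii) *Let $z,\lambda>0$, let $U\subset[z^{1/H},\ell]$ be finite, and let $h=\lambda\sum_{u\in U}u^{-H}\tilde\Sigma(\cdot,u)$. Then*

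$$\nu(B+h\le z\text{ on }[0,\ell])\le e^{-c_0\lambda|U|}\,\nu(B\le z\text{ on }[0,\ell]).$$

PROOF. For every event $A$ as in Lemma 1, formula (3) and Markov's inequality give

$$\mathbf P\Big(\max_{[u,2u]}|\mathcal PB|\le C_Hu^H\ \Big|\ A\Big)\ge\tfrac12.\tag{15}$$

Under $\nu$, the process $\tilde B$ keeps its law and is independent of the past. By scaling, it exceeds $(C_H+3)u^H$ throughout $[u,2u]$ with a positive probability independent of $u$. This proves (i).

For (ii), let $A=\{B\le-1\text{ on }[-T,-1],\ B\le z\text{ on }[0,\ell]\}$. Extend $h$ by zero to negative times. Then $\xi_h=\lambda\sum_{u\in U}u^{-H}\tilde B_u$, and log-concavity gives

$$\mathbf P(B+h\in A)\le\mathbf P(A)\exp\mathbf E[\xi_h\mid A].$$

Since $\tilde\Sigma\ge0$, the probability of $A$ given the past and $\tilde B_u=x$ is nonincreasing in $x$. It vanishes for $x>z-\mathcal PB(u)$. Therefore

$$\mathbf E[\tilde B_u\mid A,\text{past}]\le\mathbf E\big[\tilde B_u\mid\tilde B_u\le z-\mathcal PB(u),\text{past}\big].$$

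The right side is always negative. Since $z\le u^H$, it is at most $-c_Hu^H$ on the event in (15). Hence $\mathbf E[\xi_h\mid A]\le-c_0\lambda|U|$. $\square$

PROOF OF THEOREM 1. Let $T$ be large and put

$$r=\log T,\qquad\rho=3r,\qquad\ell=T^{1-\beta},$$

where $\beta\in(0,1/2)$ will be chosen at the end. By (13), it suffices to bound the probability that $\min_{[0,T]}X\le-r\ell^H$.

*Step* 1: *a deep excursion starts at a contact time.* Let $\mathcal C$ be the set of integers $s\in[3,T]$ such that

$$K_{s-1}-K_{s-3}\ge r^{-3/H},\qquad|K_{s-1}+B_s|\le r.$$

We call its elements contact times. We have $|\mathcal C|\le2r^{3/H}K_T$, and $K$ is nondecreasing. Thus

$$\mathbf E|\mathcal C|\le T^{H+o(1)},\qquad B_{s'}\le B_s+2r\quad\text{for }s<s'\text{ in }\mathcal C.\tag{16}$$

Let $F_s=\{B^{(s)}\le2r\text{ on }[0,\ell]\}$. We claim that

$$\mathbf P\Big(\min_{[0,T]}X\le-r\ell^H\Big)\le e^{-cr^2}+p(\ell,r)+\sum_s\mathbf P(s\in\mathcal C,\ F_s).\tag{17}$$

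By Gaussian concentration, outside an event of probability $e^{-cr^2}$,

$$|B_t-B_{t'}|\le\tfrac r4\big(|t-t'|^{H/2}\vee|t-t'|^H\big),\qquad t,t'\in[0,T].\tag{18}$$

Assume (18), and suppose $X_t\le-r\ell^H$ for some $t\le T$. Fix $z_0$ with $b(z_0)>0$. Let $\sigma$ be the last time before $t$ at which $X\ge z_0$, with $\sigma=0$ if there is none. Then $|X_\sigma|\le a$ and $X\le a$ on $[\sigma,t]$. Since $B_t-B_\sigma\le X_t-X_\sigma$, (18) forces $t-\sigma>\ell+2$.

If $\sigma\le1$, then $B\le r$ on $[0,\ell]$, which has probability $p(\ell,r)$.

If $\sigma>1$, put $s=\lceil\sigma\rceil+1$. Now $X_\sigma=z_0$, so (18) gives $b(X)\ge b(z_0)/2$ on an interval of length $cr^{-2/H}$ ending at $\sigma$. Also,

$$|K_{s-1}+B_s|\le a+\|b\|_\infty+r/2\le r.$$

Hence $s\in\mathcal C$. For $0\le v\le\ell$ we have $B_{s+v}\le a-K_{s-1}\le B_s+2r$, so $F_s$ occurs. This proves (17).

*Step* 2: *contacts depend only on the upper part of the past.* For an integer $s\in[3,T]$, set

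$$V_s=(B^{(s)}+\rho)^+1_{[-s,-1]},\qquad U_s=(B^{(s)})^+1_{[-s,-1]}.$$

We claim that $\{s\in\mathcal C\}\in\sigma(V_s)$. We also claim that, on this event, $V_s$ determines $\mathcal C\cap[0,s]$ and $U_{s'}$ for every $s'$ in that set.

Let $B$ and $B'$ be two paths starting at zero with the same $V_s$, and suppose $s\in\mathcal C(B)$. Then $B_s\le r$, so $V_s(-s)=\rho-B_s>0$. It follows that $B'_s=B_s$. On $[0,s-1]$ the two paths therefore agree, except at times when both are at most

$$B_s-\rho\le-K_{s-1}-2r.$$

At such times $b(K_t+B_t)=b(K_t+B'_t)=0$. By uniqueness for $\dot K=b(K+B)$, both paths produce the same $K$ on $[0,s-1]$. In particular, $s\in\mathcal C(B')$.

At an earlier contact time of either path, that path is at least $B_s-2r>B_s-\rho$, by (16). The two paths thus agree at that time, and they agree above its level. This proves both claims: everything can be computed from the path $B\vee(B_s-\rho)$.

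*Step* 3: *most contacts have many good scales.* Let $L\ge2$ be an integer, and put

$$u_0=\lceil(5r)^{1/H}\rceil,\qquad u_j=L^ju_0,\qquad n=\max\{j:u_j\le\ell\}.$$

Call $j\in\{1,\dots,n\}$ *good* for $s$ if

$$\int_{u_{j-1}}^{u_j}U_s(-v)\,dv\ge u_{j-1}^{1+H}.\tag{19}$$

Fix $J\subset\{1,\dots,n\}$. Let $\mathcal C_J$ be the set of contact times for which no $j\in J$ is good. Let $m_j$ be the number of blocks $[ku_j,(k+1)u_j)$ that meet $\mathcal C_J$. Clearly $m_{j-1}\le Lm_j$. We show that

$$\mathbf Em_{j-1}\le(4/c_0)\,\mathbf Em_j\qquad\text{for }j\in J.\tag{20}$$

Fix a block of length $u_j$ and write $u=u_{j-1}$. Let $s_1$ be the first point of $\mathcal C_J$ in the block, and let $s_{i+1}$ be the first such point that is at least $s_i+3u$. By Step 2, $\{s_i=s\}\in\sigma(V_s)$. Since $u^H\ge\rho$, Lemmas 4 and 5(i) show that, given this event, with probability at least $c_0$,

$$B_t\ge B_s+2u^H\qquad\text{for all }t\in[s+u,s+2u].$$

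Suppose this happens, and let $s'\ge s+3u$ be a contact time in the block. By (16), $B_t-B_{s'}\ge u^H$ on the same interval. So $j$ is good for $s'$, and $s_{i+1}$ does not exist. Consequently,

$$\mathbf P(s_{i+1}\text{ exists})\le(1-c_0)\,\mathbf P(s_i\text{ exists}).$$

The intervals $[s_i,s_i+3u)$ cover the points of $\mathcal C_J$ in the block, and each meets at most four blocks of length $u$. This proves (20).

Now fix $L=L(H)$ with $8/c_0\le L^{H/4}$. We have $|\mathcal C_J|\le u_0m_0$ and $m_n\le2LT^\beta$. Sum over all $J$ with $|J|\ge(1-H/4)n$. The expected number of contact times with fewer than $Hn/4$ good scales is at most

$$2^n(4/c_0)^nL^{Hn/4}\cdot2Lu_0T^\beta\le T^{H/2+\beta+o(1)}.\tag{21}$$

*Step* 4: *each good scale makes escape less likely.* By (5) and (7), the event defining $\nu$ has probability at least $cT^{H-1}$. By FKG, adding the constraint $B\le5r$ on $[-1,0]$ to a decreasing event costs at most a constant factor. So (6) gives

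$$\nu(B\le5r\text{ on }[0,\ell])\le CT^{1-H}\,\mathbf P\Big(\max_{[-\ell,\ell]}B\le5r\Big)\le T^{\beta-H+o(1)}.$$

Let $G_s$ be the set of good scales for $s$. It is a function of $V_s$. Since $V_s\ge U_s$, formulas (3), (19) and (4) give

$$\mathcal PV_s(t)\ge c_HL^{-2}\sum_{j\in G_s}\frac{t^{H+1/2}u_j^{1/2}}{t+u_j}\ge\lambda\sum_{j\in G_s}u_j^{-H}\tilde\Sigma(t,u_j),$$

with $\lambda=\lambda(H)>0$. Lemma 4 and Lemma 5(ii), with $z=5r$, now yield

$$\mathbf P(F_s\mid V_s)\le T^{\beta-H+o(1)}e^{-c_0\lambda|G_s|}.\tag{22}$$

*Step* 5: *conclusion.* For large $T$ we have $n\ge\log T/(3\log L)$. Thus $|G_s|\ge Hn/4$ implies $e^{-c_0\lambda|G_s|}\le T^{-\gamma}$, where $\gamma=\gamma(H)>0$ does not depend on $\beta$. By Step 2, (16), (21) and (22),

$$\sum_s\mathbf P(s\in\mathcal C,\ F_s)\le T^{\beta-H+o(1)}\big(T^{H/2+\beta}+T^{H-\gamma}\big).$$

Choose $\beta=\min(H/8,\gamma/3)$. The right side of (17) is then at most $T^{-2\beta+o(1)}$. The probability bound follows with $\varepsilon=\beta H/2$. The almost sure bound follows from the Borel–Cantelli lemma along $T=2^k$. $\square$

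**5. Additive functionals.** The Fisher information depends on the position of $X$ inside the support of $b$, which Theorem 1 does not resolve. The next theorem supplies the required averaging.

THEOREM 2. *Assume $H<1/2$, $\theta>0$ and the Hypothesis. Let $u>0$, and let $F$ be bounded and Lipschitz on $C[0,u]$ for the supremum norm. Then there is a constant $\pi(F)$ such that*

$$T^{-H}\,\mathbf E\Big|\int_0^TF(X_{t+\cdot})\,b(X_t)\,dt-\pi(F)M_T\Big|\longrightarrow0.$$

We approximate $X$ by solutions restarted from zero on blocks of fixed length. For a dyadic interval $J=[t_0,t_0+\ell]$ with $\ell\ge1$, let $X^J$ be the solution started from $0$ at time $t_0$. Call $J$ *defective* unless

$$\min_JX^J\ge-\ell^{H-\varepsilon}\qquad\text{and}\qquad X^J_{t_0+\ell/2}\ge0.$$

For powers of two $1\le\ell\le T$, let $\mathcal D_{\ell,T}$ be the union of the defective dyadic subintervals of $[0,T]$ of length at least $\ell$.

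LEMMA 6. *If a dyadic interval $J\subset[0,T]$ of length $\ell$ is not contained in $\mathcal D_{\ell,T}$, then $X\ge X^J\ge-\ell^{H-\varepsilon}$ on $J$. For $r\ge1$,*

$$\mathbf E\int_{\mathcal D_{\ell,T}}\big(dM_t+1_{\{R_t\le r\}}dt\big)\le C_r\ell^{-\varepsilon/6}T^H.\tag{23}$$

*With $\delta=\varepsilon/(6H)$, for all $y>0$ and $T\ge1$,*

$$\mathbf E\int_0^T1_{\{R_t>y\}}\,dK_t\le Cy^{-\delta}T^H.\tag{24}$$

PROOF. Suppose $J$ is not defective and $X\ge0$ at its left endpoint. Then $X\ge X^J$ on $J$, so $X\ge0$ at the left endpoints of both halves of $J$. Induction downward from $[0,T]$ proves the first assertion.

By Theorem 1, (13) and (5), an interval of length $\ell'$ is defective with probability at most

$$C\ell'^{-\varepsilon}+p(\ell'/2,\ell'^{H-\varepsilon})\le C\ell'^{-\varepsilon}.$$

Its contribution to (23) vanishes unless $R\le r$ somewhere in it. The contribution is bounded by the appropriate shift of

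$$Z=(M_{\ell'}+N^r_{\ell'})1_{\{[0,\ell']\text{ is defective}\}}.$$

Hölder's inequality gives $\|Z\|_{3/2}\le C_r\ell'^{H-\varepsilon/6}$. Apply (9) and sum over dyadic $\ell'\ge\ell$ to obtain (23).

For (24), we may assume that $T$ is a power of two. Since $\mathbf EK_T\le CT^H$, it is enough to treat thresholds $y+a$ with $y\ge1$. The process $D=M-K=R-X$ is continuous and has finite variation, so

$$\int_0^T1_{\{D>y\}}\,dD=(D_T-y)^+\ge0.$$

We have $X\le a$ on the support of $dK$, and $R=0$ on the support of $dM$. Hence

$$\int_0^T1_{\{R>y+a\}}\,dK\le\int_0^T1_{\{D>y\}}\,dK\le\int_0^T1_{\{X<-y\}}\,dM.$$

Choose a power of two $\ell$ with $\ell^H\le y<(2\ell)^H$. If $\ell\le T$, the last integral is at most $\int_{\mathcal D_{\ell,T}}dM$, and (23) applies. If $\ell>T$, its mean is at most

$$\|M_T\|_2\,\mathbf P\Big(\min_{[0,\ell]}X<-\ell^H\Big)^{1/2}\le CT^H\ell^{-\varepsilon/2}.\qquad\square$$

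Write $F(X_{t+\cdot})b(X_t)=\Phi(X_t,B^{(t)})$, and let $\psi$ be the projection of $\mathbb R$ onto $[-a,a]$. The function $\Phi$ is continuous, and

$$|\Phi(x,w)|\le Cb(x),\qquad|\Phi(x,w)-\Phi(x',w)|\le C|\psi(x)-\psi(x')|.\tag{25}$$

The next lemma shows that restarting has a negligible effect.

LEMMA 7. *For fixed $r>0$, let*

$$Z^r_\ell=\sup_{x\ge0}\int_0^\ell\big|\Phi(X^x_t,B^{(t)})-\Phi(X_t,B^{(t)})\big|\,1_{\{R_t\le r,\ x+B_t\le r\}}\,dt.$$

*Then $\|Z^r_\ell\|_{3/2}=o(\ell^H)$ as $\ell\to\infty$.*

PROOF. Since $Z_\ell^r\le CN^r_\ell$, Lemma 2 reduces the claim to $\ell^{-H}Z_\ell^r\to0$ in probability. Put $y=\ell^{H-\varepsilon}$. By Theorem 1 we may assume that $|X-R|\le y$ on $[0,\ell]$, and that $y\ge a$.

Fix an integer $m$, and set $s_i=i\ell/m$ and $\Delta=\max_{i<m}(M_{s_{i+1}}-M_{s_i})$. Given $x$, let $s_*$ be the first $s_i$ with $i\ge1$ and $M_{s_i}\ge x$. Put $s_*=\ell$ if there is none.

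*Times before $s_*$.* By (13), $K^x_{s_*}\le\Delta+a$. The indicator vanishes before the first time $t_*$ at which $x+B_t\le r$. If $t_*\le s_*$, then $M_{t_*}\ge x-r$, so $K_{s_*}-K_{t_*}\le\Delta+a+r+y$. By (25), these times contribute at most $C(\Delta+r+y)$.

*Times after $s_*$.* If $M_{s_i}\ge x$, then (13) shows that both $X_{s_i}$ and $X^x_{s_i}$ lie in $[R_{s_i}-y,R_{s_i}+y]$. Let $g_{i,t}(z)$ be the image under $\psi$ of the solution at time $t$ started from $z$ at time $s_i$. The times after $s_*$ contribute at most $C\sum_{1\le i<m}Y_i$, where

$$Y_i=\int_{s_i}^{s_{i+1}}\big[g_{i,t}(R_{s_i}+y)-g_{i,t}(R_{s_i}-y)\big]1_{\{R_{t-s_i}(B^{(s_i)})\le r\}}\,dt.$$

Let $\mathcal G_i$ be generated by the increments of $B$ after $s_i$. The indicator and the function $g_{i,t}$ are $\mathcal G_i$-measurable. Also, $g_{i,t}$ is nondecreasing, with total increase at most $2a$. Therefore

$$\mathbf E[Y_i\mid\mathcal G_i]\le2a\,q_i\,N^r_\ell(B^{(s_i)}),\qquad q_i=\sup_z\mathbf P(|R_{s_i}-z|\le y\mid\mathcal G_i).$$

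We claim that the law of $S_1$ given $B|_{[0,\infty)}$ almost surely has no atoms. Take a smooth compactly supported $h$ that is positive on $[-1,0)$ and zero on $[0,\infty)$. Write $B=B'+\zeta h$, with $\zeta$ Gaussian and independent of $B'$. Given $B'$, the variable $S_1$ is strictly decreasing in $\zeta$ as long as it is positive. Since $\mathbf P(S_1=0)=0$, the claim follows.

Now $y/s_i^H\to0$. By scaling and bounded convergence, $\|q_i\|_2\to0$, and so $\mathbf EY_i=o(\ell^H)$. Finally, the law of $\ell^{-H}\Delta$ does not depend on $\ell$, and it concentrates at zero as $m\to\infty$. $\square$

PROOF OF THEOREM 2. Fix $r\ge a\vee1$ and a power of two $\ell\ge u\vee1$. Let $\chi$ be continuous, with $1_{[0,r]}\le\chi\le1_{[0,2r]}$. By (24) and (25), inserting $\chi(R_t)$ in the integral changes it by at most $Cr^{-\delta}T^H$ in $L^1$.

Next replace $X$ by $X^J$ on each block $J=[k\ell,(k+1)\ell]$. Let $T'$ be the smallest power of two that is at least $T$. By (23), the blocks in $\mathcal D_{\ell,T'}$ produce an $L^1$ error of at most $C_r\ell^{-\varepsilon/6}T^H$.

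On every other block, $x=X_{k\ell}\ge0$. If $\chi(R_t)>0$ for some $t$ in the block, then

$$R_{t-k\ell}(B^{(k\ell)})\le2r,\qquad x+B_t-B_{k\ell}\le X_t\le3r.$$

The error on this block is therefore at most $Z^{3r}_\ell(B^{(k\ell)})$, and it vanishes unless $\min_JR\le2r$. By (9), the sum of these errors has mean at most $C_rT^H\ell^{-H}\|Z^{3r}_\ell\|_{3/2}$.

After both replacements, the integral over the $k$th block is $\Psi(R_{k\ell},B^{(k\ell)})$, where

$$\Psi(x,w)=\int_0^\ell\Phi\big(X_t(w),w^{(t)}\big)\,\chi\big((x+w_t)\vee R_t(w)\big)\,dt.$$

This function satisfies the assumptions of Lemma 3. The final incomplete block contributes $O(\ell)$.

Choose $r$ large, and then $\ell$ large using Lemma 7. For every $\eta>0$ we obtain a constant $c_\eta$ with

$$\limsup_{T\to\infty}T^{-H}\,\mathbf E\Big|\int_0^T\Phi(X_t,B^{(t)})\,dt-c_\eta M_T\Big|\le\eta.$$

Thus $|c_\eta-c_{\eta'}|\,\mathbf EM_1\le\eta+\eta'$. The limit of $c_\eta$ as $\eta\to0$ is the required $\pi(F)$. $\square$

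**6. Asymptotic behavior of the maximum likelihood estimator.**

THEOREM 3. *Assume $H<1/2$, $\theta>0$ and the Hypothesis. There is $\Gamma=\Gamma(H,\theta,b)\in(0,\infty)$ such that*

$$T^{-H}\,\mathbf E|I_T-\Gamma M_T|\to0,\tag{26}$$

$$\Big(T^{-H/2}\int_0^TQ\,dW,\ T^{-H}I_T\Big)\Rightarrow\big(\sqrt{\Gamma M_1}\,\mathcal N,\ \Gamma M_1\big),\tag{27}$$

*where $\mathcal N$ is standard normal and independent of $M_1$. Hence the model is LAMN at $\theta$ with rate $T^{H/2}$. The MLE is strongly consistent, and*

$$T^{H/2}(\hat\theta_T-\theta)\Rightarrow\frac{\mathcal N}{\sqrt{\Gamma M_1}},\qquad\sqrt{I_T}\,(\hat\theta_T-\theta)\Rightarrow\mathcal N.$$

REMARK 1. By (11) and (12), the rescaled error of the MLE is the central sequence of the LAMN expansion. The MLE is therefore efficient in the sense of the convolution theorem [10]. The last limit gives asymptotically exact confidence intervals that do not involve $\Gamma$.

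PROOF OF THEOREM 3.

*Step* 1: *a quadratic bound.* Write $\kappa_k=K_{(k+1)\ell}-K_{k\ell}$. We show that

$$\mathbf E\sum_{k<T/\ell}\kappa_k^2\le C\ell^HT^H,\qquad1\le\ell\le T.\tag{28}$$

Let $\bar\omega=2a+2\omega$, with $\omega$ as in Lemma 2, and let $\bar\omega_k=\bar\omega(B^{(k\ell)})$. By (14),

$$\kappa_k^2\le\int_{k\ell}^{(k+1)\ell}\bar\omega_k\,dK_t.$$

Divide the times into classes. Class $0$ is $\{R_t\le\ell^H\}$, and class $i\ge1$ is $\{2^{i-1}\ell^H<R_t\le2^i\ell^H\}$. By (13) and (24), the mean $dK$-mass of class $i$ in $[0,2T]$ is at most $C2^{-i\delta}T^H$.

Within class $i$, the blocks with $\bar\omega_k\le2^{i\delta/2}\ell^H$ thus contribute at most $C2^{-i\delta/2}\ell^HT^H$. By (9), the other blocks contribute at most

$$C2^{i\alpha}(T/\ell)^H\big\|\bar\omega^21_{\{\bar\omega>2^{i\delta/2}\ell^H\}}\big\|_{3/2}.$$

The variable $\ell^{-H}\bar\omega$ has Gaussian tails, uniformly in $\ell\ge1$. Summing over $i$ proves (28).

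Pairs of times at distance at most $\ell$ lie in equal or adjacent blocks. Summing (28) over dyadic $\ell>L\ge1$ therefore gives

$$\mathbf E\iint_{[0,T]^2}1_{\{|s-s'|>L\}}|s-s'|^{-2H}\,dK_s\,dK_{s'}\le CL^{-H}T^H.\tag{29}$$

*Step* 2: *the information.* By (10), $I_T=\iint_{[0,T]^2}k_T(s,s')\,dK_s\,dK_{s'}$, where

$$k_T(s,s')=k_H^2\int_{s\vee s'}^T\Big(\frac{ss'}{t^2}\Big)^{1/2-H}\big((t-s)(t-s')\big)^{-1/2-H}dt.$$

Put $d_H=k_H^2\int_0^\infty(x(1+x))^{-1/2-H}dx<\infty$. The substitution $t=s\vee s'+x|s-s'|$ shows that

$$0\le k_T(s,s')\le d_H|s-s'|^{-2H}.$$

It also shows that the ratio of $k_T$ to this upper bound tends to one as $L'\to\infty$, uniformly over $s,s'\in[L',T-L']$ with $0<|s-s'|\le L$. Since $b$ is bounded, the remaining pairs with $|s-s'|\le L$ contribute a bounded amount.

Define the bounded Lipschitz functional

$$F_L(f)=2d_H\int_0^Lv^{-2H}b(f_v)\,dv.$$

The preceding bounds and (29) give

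$$\limsup_{T\to\infty}T^{-H}\,\mathbf E\Big|I_T-\int_0^TF_L(X_{t+\cdot})\,dK_t\Big|\le CL^{-H}.$$

By Theorem 2, the constants $\pi(F_L)$ converge to a finite limit $\Gamma$, and (26) holds.

It remains to show that $\Gamma>0$. Take $\ell=1$, and let $\mathcal A$ be the set of $k<T$ such that $R\le r$ somewhere in $[k,k+1]$. By (9), $\mathbf E|\mathcal A|\le C_rT^H$. Theorem 1 and (13) give $\mathbf EK_T\sim T^H\mathbf EM_1$. By (24), we can therefore fix $r$ so that $\mathbf E\sum_{k\in\mathcal A}\kappa_k\ge cT^H$ for large $T$. The Cauchy–Schwarz inequality yields $\mathbf E\sum_{k<T}\kappa_k^2\ge cT^H$. Hence $\Gamma\ge\pi(F_1)>0$.

*Step* 3: *mixed normality.* By self-similarity, we can realize the pair in (27) on one Wiener space as

$$\Big(\int_0^1q^T\,dW,\ \int_0^1(q^T)^2ds\Big).$$

Here $q^T$ is adapted, and (26) gives $\int_0^t(q^T)^2ds\to\Gamma M_t$ in probability for every $t\le1$.

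Let $y$ be a process with $\int_0^1y^2ds<\infty$ almost surely. For a partition of $[0,1]$ into intervals $J_i$,

$$\int_0^1|q^Ty|\,ds\le\sum_i\Big(\int_{J_i}(q^T)^2ds\int_{J_i}y^2ds\Big)^{1/2}.$$

The right side converges in probability to a limit that is at most $(\Gamma M_1\int_Oy^2ds)^{1/2}$, where $O$ is the union of the intervals meeting $\{R=0\}$. This set is closed and has Lebesgue measure zero. Refining the partition gives

$$\int_0^1|q^Ty|\,ds\to0\quad\text{in probability}.\tag{30}$$

Let $G^T$ be the martingale $\int_0^\cdot q^TdW$, stopped when its bracket reaches $k$. For real $\lambda$, the martingale $\mathcal E^T=\exp(i\lambda G^T+\lambda^2\langle G^T\rangle/2)$ is bounded. Let $Y$ be a bounded functional of $W|_{[0,1]}$, represented as $Y=\mathbf EY+\int_0^1y\,dW$. By (30) and dominated convergence,

$$\mathbf E[Y\mathcal E^T_1]=\mathbf EY+i\lambda\,\mathbf E\int_0^1\mathcal E^Ty\,d\langle G^T,W\rangle\longrightarrow\mathbf EY.$$

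Apply this to $Ye^{-\lambda^2(k\wedge\Gamma M_1)/2}$ and let $k\to\infty$. We obtain

$$\mathbf E\Big[Y\exp\Big(i\lambda\int_0^1q^TdW\Big)\Big]\to\mathbf E\big[Ye^{-\lambda^2\Gamma M_1/2}\big].$$

This proves (27). Since $M_1>0$ almost surely, LAMN and the two limit laws follow from (11) and (12). Finally, $I_T$ is nondecreasing and tends to infinity in probability, hence almost surely. The martingale law of large numbers gives strong consistency. $\square$

## APPENDIX

**A.1. Proof of Lemma 1.** For the moment bound, we may approximate $J$ by a finite set not containing zero. By log-concavity, the conditional variance of $B_t$ is at most $|t|^{2H}$. It remains to bound the conditional mean.

Differentiating the Gaussian distribution function gives numbers $\lambda_v\ge0$ such that

$$-\mathbf E[\xi_h\mid A]=\sum_{v\in J}\lambda_vh(v)$$

for every Cameron–Martin function $h$. Choose a smooth $\phi\ge0$ that equals one on $\{1\le|v|\le2\}$ and is supported in $\{1/2\le|v|\le4\}$. Put $\phi_j=\phi(2^{-j}\cdot)$, so that $\|\xi_{\phi_j}\|_2=C_H2^{-jH}$.

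Let $A_j$ be obtained from $A$ by removing the constraints on the support of $\phi_j$. Then $A_j$ is independent of $\xi_{\phi_j}$. By FKG and scaling,

$$\mathbf P(A)\ge\mathbf P(A_j)\,\mathbf P\big(B_v\le-|v|^H\text{ on }\operatorname{supp}\phi_j\big)=c_H\mathbf P(A_j).$$

Therefore

$$\sum_{2^j\le|v|\le2^{j+1}}\lambda_v\le\frac{\mathbf E[|\xi_{\phi_j}|;A_j]}{\mathbf P(A)}\le C_H2^{-jH}.$$

Taking $h=\Sigma(t,\cdot)$, we get

$$|\mathbf E[B_t\mid A]|\le C_H\sum_{j\in\mathbb Z}(|t|\wedge2^j)^{2H}2^{-jH}\le C_H|t|^H.$$

For (7), take $h=zh_u$, so that $\xi_h=2zu^{-2H}B_{-u}$. The event $\{B+h\in A\}$ implies both $A$ and the event in (7). The Cameron–Martin formula and Jensen's inequality give

$$\mathbf P(B+h\in A)\ge\mathbf P(A)\exp\big(\mathbf E[\xi_h\mid A]-2z^2u^{-2H}\big).$$

The moment bound completes the proof. $\square$

**A.2. Proof of Lemma 2.** The process $B^\circ=B-\mathbf E[B\mid B|_J]$ is independent of $B|_J$, and $|B-B^\circ|\le\omega$ by (2). For every constant $z'\ge0$,

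$$\mathbf P(S_t(B^\circ)\le z')\,\mathbf P(\omega\le\ell^H)\le p(t,z'+\ell^H).$$

The second factor on the left is a positive constant. Since $S_t\le z$ implies $S_t(B^\circ)\le z+\omega$, (8) follows from (5).

The event in (9) implies $R_{k\ell}\le\Lambda\ell^H+\omega(B^{(k\ell)})$. By (8) and Hölder's inequality, the $k$th term is at most $C_H\Lambda^\alpha(k+1)^{H-1}\|Z\|_{3/2}$. Summing gives (9).

Increments of $B$ over disjoint intervals are negatively correlated. For $s<t$, Slepian's inequality thus gives

$$\mathbf P(R_s\le r,\ R_t\le r)\le\mathbf P\Big(R_s\le r,\ \max_{s\le v\le t}(B_t-B_v)\le r\Big)\le p(s,r)\,p(t-s,r).$$

Integrating and using (5) proves the bound on $N_t^r$. $\square$

**A.3. Proof of Lemma 3.**

*Step* 1: *the conditioned process forgets its distant past.* Fix $r>0$, and let $\mu_t=\mathbf P(\,\cdot\mid S_t\le r)$. Let $\mathcal H_{t,L}$ be generated by $B|_{[-t,-L]}$. We show that for every bounded continuous $f$ on $[0,\infty)\times C(\mathbb R)$ there is a number $m(f)$ with

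$$\lim_{L\to\infty}\limsup_{t\to\infty}\mu_t\Big|\mu_t\big(f(S_t,B)\mid\mathcal H_{t,L}\big)-m(f)\Big|=0.\tag{31}$$

First let $f$ be a bounded continuous increasing function of finitely many coordinates of $B$. By FKG, $\mu_tf$ increases to a limit $m(f)$. Given $\eta>0$, choose $t_0$ with $\mu_{t_0}f\ge m(f)-\eta$.

Take $t>L>t_0$, and condition on the values of $B$ on a grid in $[-t,-L]$ containing $-L$. Under $\mu_t$ these values are at least $-r$. The conditional mean of $f$ can only decrease if we drop the constraints outside $[-t_0,0]$ and lower the grid values to those of $-rh_L$. Regression on the grid reproduces $h_L$. The resulting lower bound is therefore

$$\mathbf E\big[f(B^\circ-rh_L)\ \big|\ S_{t_0}(B^\circ-rh_L)\le r\big],\tag{32}$$

where $B^\circ$ is $B$ minus its regression on the grid.

The tail field $\bigcap_L\sigma(B_v:v\le-L)$ is trivial, by time inversion and the Volterra representation. The variance of $B_v-B^\circ_v$ thus tends to zero as $L\to\infty$, uniformly in $t$ and in the grid. The increments of $B-B^\circ$ have variances bounded by those of $B$, and $h_L\to0$ locally uniformly. Hence $B^\circ-rh_L\to B$ locally uniformly in probability.

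The law of $S_{t_0}$ has no atoms, as shown in the proof of Lemma 7, so (32) tends to $\mu_{t_0}f$. Refining the grid, we get

$$\mu_t(f\mid\mathcal H_{t,L})\ge m(f)-2\eta$$

for large $L$. The left side has mean at most $m(f)$. Its $L^1$ distance to $m(f)$ is therefore at most $4\eta$, which proves (31) for this $f$.

Property (31) is preserved by linear combinations, and by approximation in $L^1(\mu_t)$ uniformly for large $t$. Every smooth compactly supported function of finitely many coordinates is a difference of two bounded increasing ones. By (5) and (8), the family $(\mu_t)_{t\ge1}$ is tight. Thus (31) holds for every bounded continuous function of $B$.

Finally, (7) applied to $-B$ gives

$$\sup_{t\ge u}\mu_t(S_t\ne S_u)\le\sup_{t\ge u}\mu_t\Big(\min_{[-t,-u]}B<0\Big)\to0\qquad(u\to\infty).$$

This proves (31) in general.

*Step* 2: *centering.* Write $\Psi_t=\Psi(R_t,B^{(t)})$. By (8), $\mathbf E\Psi_t^2\le C(1+t)^{H-1}$. Multiplying $\Psi$ by a continuous cutoff in $\|w\|_\infty$ gives a bounded continuous function $\Psi^r$ that vanishes for $x>r$. Again by (8), the cutoffs can be chosen so that

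$$\sup_{t\ge1}t^{1-H}\,\mathbf E|\Psi_t-\Psi_t^r|\to0\qquad(r\to\infty).\tag{33}$$

By (5), (31) and (33), the limit $\Lambda(\Psi)=\lim_tt^{1-H}\mathbf E\Psi_t$ exists and equals $\lim_r\Lambda(\Psi^r)$.

The function $\Psi^*(x,w)=(M_\ell(w)-x)^+$ also satisfies the assumptions, and $\Psi^*_t=M_{t+\ell}-M_t$. Hence $\Lambda(\Psi^*)=H\ell\,\mathbf EM_1>0$. After subtracting a multiple of $\Psi^*$, we may assume that $\Lambda(\Psi)=0$.

Every function of $B|_{[0,t-L]}$ is a function of $B^{(t)}|_{[-t,-L]}$. So (5), (31) and (33) give

$$\lim_{L\to\infty}\limsup_{t\to\infty}\ t^{1-H}\,\mathbf E\big|\mathbf E[\Psi_t\mid B|_{[0,t-L]}]\big|=0.\tag{34}$$

*Step* 3: *summation.* Put $\varphi(x)=\sqrt{1+x^2}-1$, so that $|\varphi'|\le1$ and $|\varphi''|\le1$. Let $Y_k=n^{-H}\sum_{0\le i<k}\Psi_{i\ell}$, with $Y_k=0$ for $k\le0$. For a fixed integer $j\ge2$, Taylor's formula gives

$$\mathbf E\varphi(Y_n)\le n^{-H}\sum_{k<n}\mathbf E[\varphi'(Y_{k-j})\Psi_{k\ell}]+(j+1)\,n^{-2H}\sum_{k<n}\mathbf E\Psi_{k\ell}^2.$$

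The last term is $O(jn^{-H})$. For $k>j$, the variable $Y_{k-j}$ is a function of $B|_{[0,(k-j+1)\ell]}$. By (34), the first term tends to zero when $n\to\infty$ and then $j\to\infty$. Thus $\mathbf E\varphi(Y_n)\to0$, and Jensen's inequality gives $\mathbf E|Y_n|\to0$. $\square$
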